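\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\USB}{\mathcal{U}_{\mathrm{SB}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Spatially Robust Dose Deviation Is Tractable\\ but Has No Compact Linear Reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatially bound uncertainty sets limit the difference between the radiosensitivities of nearby tumor voxels. Robust minimum-dose and homogeneity constraints over these sets have compact linear reformulations. We determine whether the same holds for a basic criterion that involves all voxels at once: the total absolute deviation from a prescribed dose. The robust planning problem with this objective can be solved exactly in polynomial time, and it is approximated to any precision $\epsilon$ by a linear program whose size is polynomial in $1/\epsilon$ and in the number of voxels. Nevertheless, we prove that it has no exact linear reformulation of polynomial size, whatever auxiliary variables are introduced. The proof uses no complexity assumption. It also shows that the convex hull of a mixed-integer set defined by difference constraints can have superpolynomial extension complexity. This answers a question left open by Conforti, Di Summa, Eisenbrand and Wolsey in 2009.
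\end{abstract}

\section{Introduction}

In radiotherapy planning, the effect of a physical dose $d_v$ on a tumor voxel $v$ depends on an uncertain radiosensitivity $\phi_v$. \citet{GLS24} model this uncertainty by a \emph{spatially bound} set, in which each $\phi_v$ is close to its measured value and $|\phi_u-\phi_v|$ is limited by a function of the distance between $u$ and $v$. Their main theoretical result is an exact linear reformulation, of polynomial size, of robust minimum-dose and homogeneity constraints. It relies on each constraint involving at most two radiosensitivities. \citet{GPS25} develop the approach for general constraints that are linear in the uncertain parameters.

Many planning models instead add up a convex penalty over all voxels \citep{Romeijn06}. The simplest example is the total deviation from a prescribed dose. One way to protect such an objective is to take the worst case in each voxel separately \citep{Unkelbach07}. As \citet{GLS24} point out, this can be too conservative. It also discards the dependence that the spatial set is meant to express. The exact robust counterpart is a sum of maxima of linear functions, whose direct linear description has exponentially many constraints \citep{Gorissen13}. Under box uncertainty it separates by voxel and is trivially compact. We ask whether it stays compact under spatial uncertainty.

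A corresponding question is known in integer programming. \citet{CDEW09} study sets defined by bounds and difference constraints in which some variables must be integer. This class includes mixing sets and several lot-sizing relaxations. They give an extended formulation whose size is polynomial in the dimension and in the number of fractional parts that occur at vertices. That number can be exponential, and they leave open whether a compact formulation always exists. We know of no earlier superpolynomial lower bound for these sets.

We answer both questions in the negative. The reason is not computational hardness, since the robust problem is solvable in polynomial time. In this respect the result differs from the lower bounds of \citet{Fiorini15} for NP-hard problems and resembles that of \citet{Rothvoss17} for matchings. The matching polytope, however, is also hard to approximate by formulations of size polynomial in the dimension and in $1/\epsilon$ \citep{Braun15}, whereas our problem has such formulations. The proof must therefore exploit numerical precision. It combines the factorization method of \citet{Yannakakis91} and the entropy argument of \citet{CLRS16} with two new constructions: a valid inequality on a graph of large girth, and a system of offsets that prevents a small formulation from recognizing where that inequality is tight.

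Section~\ref{sec:model} presents the model, its tractability and the main results. Section~\ref{sec:lines} constructs the valid inequality and shows that its slack has no local decomposition. Section~\ref{sec:lift} turns this into a lower bound for mixed-integer sets. Section~\ref{sec:planning} transfers the bound to radiotherapy planning.

\section{Modeling Robust Dose Deviation}\label{sec:model}

\subsection{The Model}

We write $[n]=\{1,\ldots,n\}$. Let $T\subset\Z^3$ be the set of tumor voxels. Given measured values $\widehat\phi$ and a tolerance $\delta>0$, the spatially bound set is
\[
\USB=\{\phi\in[0,1]^T:\ |\phi_v-\widehat\phi_v|\le\delta,\ \ |\phi_u-\phi_v|\le\gamma_{uv},\ \ \forall u,v\in T\}.
\]
We suppose that it is nonempty, and we adopt the following assumption of \citet{GLS24}. It implies that $\gamma$ is a metric.

\begin{assumption}\label{ass:gamma}
$\gamma_{uv}=\Gamma(\|u-v\|_2)$, where $\Gamma:\R_+\to[0,1]$ is nondecreasing, subadditive and vanishes exactly at $0$.
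\end{assumption}

Normalize the prescribed dose to $1$. The worst-case total deviation of a dose vector $d$, and its epigraph, are
\[
W(d)=\max_{\phi\in\USB}\sum_{v\in T}|\phi_vd_v-1|,
\qquad
\mathcal E=\{(d,t)\in\R^T_+\times\R:\ W(d)\le t\}.
\]
Given a nonnegative influence matrix $D$ and a polyhedron $\mathcal X\subseteq\R^n_+$ of admissible beamlet intensities, the planning problem is
\begin{equation}\label{prob:plan}
\min\{t:\ x\in\mathcal X,\ (Dx,t)\in\mathcal E\}.
\end{equation}
The polyhedron $\mathcal X$ may include dose bounds for healthy organs and robust homogeneity constraints.

The \emph{extension complexity} $\xc(K)$ of a polyhedron $K$ is the least number of inequalities in a linear system whose solution set projects onto $K$. Auxiliary variables and equations are not counted. When $D$ is the identity and $\mathcal X=\R^T_+$, the feasible set of~\eqref{prob:plan} is $\mathcal E$ itself. Thus a compact reformulation for all instances exists if and only if $\xc(\mathcal E)$ is polynomially bounded.

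\subsection{Tractability}

The next proposition applies standard lattice arguments \citep{Topkis78} and the threshold encoding used by \citet{Ishikawa03} and \citet{CDEW09}. Its proof is in Appendix~\ref{appx}.

\begin{proposition}\label{prop:easy}
Suppose that Assumption~\ref{ass:gamma} holds.
\begin{enumerate}[label=(\roman*)]
\item For rational data, problem~\eqref{prob:plan} can be solved exactly in polynomial time.
\item For every integer $m\ge1$ there is a function $W_m$ on $\R^T_+$ with $|W_m(d)-W(d)|\le\|d\|_1/m$ whose epigraph has extension complexity $O(m|T|^2)$.
\end{enumerate}
\end{proposition}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every integer $c\ge1$ there are instances with arbitrarily many voxels in which $T$ is a full cube, Assumption~\ref{ass:gamma} holds, and
\[
\xc(\mathcal E)\ge|T|^c.
\]
The numbers $\delta$, $\widehat\phi_v$ and $\gamma_{uv}$ are rational and have $O_c(\log|T|)$ bits each.
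\end{theorem}

In particular, $\xc(\mathcal E)$ is not bounded by a polynomial in the encoding length of the instance either. We derive the theorem from a construction for \emph{mixed-binary difference sets},
\begin{equation}\label{eq:X}
X=\{y\in\R^F:\ l\le y\le u,\ \ y_i-y_j\le c_{ij}\ \ \forall i,j\in[F],\ \ y_j\in\{0,1\}\ \ \forall j\in I\}.
\end{equation}
Here $l,u\in[0,1]^F$, $|c_{ij}|\le1$, $c_{jj}=0$, and $(l_j,u_j)=(0,1)$ for $j\in I$. These sets belong to the class of \citet{CDEW09}.

\begin{theorem}\label{thm:mix}
For every integer $c\ge1$ there are sets~\eqref{eq:X} of arbitrarily large dimension $F$, with rational data of $O_c(\log F)$ bits each, such that $\xc(\conv X)\ge F^c$.
\end{theorem}

The \emph{nonnegative rank} $\rk_+(M)$ of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to $M$. We use the following consequence of Farkas' lemma.

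\begin{lemma}[\citealp{Yannakakis91}]\label{lem:yann}
Let $x_a$ be finitely many points of a polyhedron $K$, and let $L_b$ be finitely many affine functions that are nonnegative on $K$. Then the matrix $(L_b(x_a))$ has nonnegative rank at most $\xc(K)+1$.
\end{lemma}

We call such a matrix a \emph{slack matrix} of $K$. For a set $X$ as in~\eqref{eq:X}, the points are taken in $X$.

\section{A Valid Inequality with No Local Decomposition}\label{sec:lines}

Throughout Sections~\ref{sec:lines} and~\ref{sec:lift}, $k\ge2$ is a fixed integer and $\ell=16k6^k$.

\subsection{Lines and Sites}

Fix a finite bipartite graph $G$ of girth greater than $10\ell$, in which every vertex has a \emph{class} in $[\ell]$ and has exactly one neighbor of each class.

To construct $G$, take an $\ell^2$-regular graph of girth greater than $10\ell$ \citep{ES63} and pass to its bipartite double cover. Color the edges properly with the pairs $(i,j)\in[\ell]^2$. Give each vertex one copy of each class. For an edge of color $(i,j)$, join the class-$i$ copy of its left end to the class-$j$ copy of its right end. A cycle of the new graph projects to a closed walk in which consecutive edges have different colors, so the girth does not decrease.

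We call the vertices of $G$ \emph{lines}, its two sides \emph{rows} and \emph{columns}, and its edges \emph{sites}. The $a$th site of a line is the one it shares with its neighbor of class $a$. Each site $e$ has two \emph{nodes}, $e^-$ and $e^+$, and each line has its own \emph{end node}.

A line is traversed by visiting its sites in order and then its end node. A row passes through a site from $e^+$ to $e^-$, and a column passes from $e^-$ to $e^+$. The move out of the $a$th site, to the next site or to the end node, is the $a$th \emph{link} of the line. In Section~\ref{sec:lift} we will insert further nodes into the links.

A \emph{height function} $\psi$ assigns a real number to each node, subject to $\psi(e^-)\le\psi(e^+)$ at each site. The end node of each row has height $1$, and the end node of each column has height $0$. Each line $P$ also has a \emph{mode} $z_P\in\{0,1\}$. Its \emph{cost} is the sum of all increases of $\psi$ along $P$ if $z_P=1$, and the sum of all decreases if $z_P=0$. Define
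\begin{equation}\label{eq:L}
L(\psi,z)=\sum_{\text{lines }P}\operatorname{cost}(P)-\sum_{\text{sites }e}\big(\psi(e^+)-\psi(e^-)\big).
\end{equation}

\begin{lemma}\label{lem:valid}
$L(\psi,z)\ge0$ for every height function and all modes, also when nodes are inserted into the links.
\end{lemma}

\begin{proof}
Let $\psi'=\min\{\psi,1\}$ and $\psi''=\max\{\psi,0\}$. Replacing $\psi$ by either function does not raise any cost. A row ends at the largest possible value of $\psi'$, so along it the total increase of $\psi'$ is at least the total decrease. Hence, in either mode, a row costs at least $\sum_e(\psi'(e^+)-\psi'(e^-))$, summed over its sites. Similarly, a column ends at the smallest possible value of $\psi''$, so it costs at least $\sum_e(\psi''(e^+)-\psi''(e^-))$. Each site lies on one row and one column, and its two contributions add up to at least $\psi(e^+)-\psi(e^-)$.
\end{proof}

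\subsection{Configurations}

The sites and lines together form the set $\mathcal V$ of \emph{variables}. A \emph{configuration} $\sigma$ gives each line a mode and each site one of three states. The states are \emph{low}, \emph{high} and \emph{split}, meaning that the heights of $(e^-,e^+)$ are $(0,0)$, $(1,1)$ and $(0,1)$, respectively. We write $L(\sigma)$ for the resulting value of~\eqref{eq:L}.

In the \emph{default} configuration all sites are high, rows have mode $0$ and columns have mode $1$. Its value is $0$. A line is \emph{switched} if its mode differs from the default.

For a line $P$, let $\Up(P)$ be the set of sites from which a site of $P$ can be reached by following zero or more links forward. The \emph{background} of $P$ assigns values to all variables except the sites of $P$, as follows.
\begin{itemize}
\item If $P$ is a row, switch all rows that contain a site of $\Up(P)$. The \emph{seeds} are the sites that directly follow a site of $P$ along a column.
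\item If $P$ is a column, switch all columns that contain a site of $\Up(P)$. The seeds are all sites of the switched columns other than $P$.
\end{itemize}
In both cases, a site is low if it can be reached from a seed by zero or more moves backward along rows and forward along columns. All other sites outside $P$ are high.

Suppose that $P$ has class $i$. The switched lines other than $P$ have class less than $i$. If $P$ is a row, all low sites lie on rows of class greater than $i$. If $P$ is a column, they lie on columns of class less than $i$. In particular, no site of $P$ is declared low.

\begin{lemma}\label{lem:background}
Let $\sigma$ extend the background of $P$ by arbitrary states on the sites of $P$.
\begin{enumerate}[label=(\roman*)]
\item Every switched line, and both lines of every site that is not high, are within distance $4\ell$ of $P$ in $G$.
\item No link outside $P$ has positive cost. A line other than $P$ costs $1$ if it meets $P$ in a split site, and $0$ otherwise. Consequently, $L(\sigma)=\operatorname{cost}(P)\le\ell$.
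\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Part (i):} Let $i$ and $j$ be the classes of the row and the column of a site. Following a link raises $i+j$ by one. Moving backward along a row or forward along a column raises $i-j$ by one. Each kind of path therefore has at most $2\ell-2$ moves. Every relevant site is thus reached from a site of $P$ by at most $4\ell-3$ moves between sites that share a line.

\underline{Part (ii):} On an unswitched row that does not meet $P$, the low sites form an initial segment, so the height never decreases. On an unswitched column that does not meet $P$, they form a final segment, so the height never increases. A switched row other than $P$ is entirely high, and a switched column other than $P$ is entirely low. All these lines cost $0$.

The remaining lines meet $P$ and are unswitched. If $P$ is a row, such a column is high before $P$ and low after it, so none of its links increases. If $P$ is a column, such a row is low before $P$ and high after it, so none of its links decreases. In both cases the only possible cost is $1$ at a split site, and this is canceled by the last sum in~\eqref{eq:L}. Finally, $P$ is switched, so it incurs cost only on its $\ell$ links.
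\end{proof}

For $1\le a\le b\le\ell$, let $\sigma_P(a,b)$ be the following extension of the background of $P$. The $a$th site of $P$ is split. If $P$ is a row, sites $a+1,\ldots,b$ are low and its other sites are high. If $P$ is a column, sites $a+1,\ldots,b$ are high and its other sites are low. The line $P$ then pays $1$ on its $b$th link and nothing elsewhere, so
\begin{equation}\label{eq:one}
L(\sigma_P(a,b))=1.
\end{equation}

\subsection{Local Decompositions}

A \emph{pattern} is an assignment of values to at most $k$ variables. It \emph{accepts} the configurations that extend it. A \emph{local decomposition} is a family of patterns $C$ with weights $w_C>0$ that satisfies two conditions.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} For every configuration $\sigma$, the total weight of the patterns that accept $\sigma$ is $L(\sigma)$.
\item\label{D2} For every pattern $C$ in the family and every line $P$, there are at most $2^k$ values of $b$ for which $C$ accepts some $\sigma_P(a,b)$.
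\end{enumerate}
Condition~\ref{D2} says that a pattern nearly identifies the link that pays. We show that it then usually cannot locate the split site as well. As a result, the row and the column of a split site both charge for it.

\begin{proposition}\label{prop:nolocal}
There is no local decomposition.
\end{proposition}

\begin{proof}
Suppose that one exists. For a site $e$ on a line $Q$, define the \emph{branch} $B(e,Q)\subseteq\mathcal V$. It consists of the lines within distance $4\ell$ of $Q$ in $G-e$, together with all their sites other than $e$. Every ball of radius $4\ell+2$ in $G$ is a tree, which has two consequences.
\begin{enumerate}[label=(\alph*)]
\item If $e_a=PQ_a$, $a\in[\ell]$, are the sites of a line $P$, then the sets $\{e_a\}\cup B(e_a,Q_a)$ are pairwise disjoint.
\item If $e=PQ$, then $B(e,P)$ and $B(e,Q)$ are disjoint. Moreover, any line together with its sites meets at most one of these two branches.
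\end{enumerate}

\underline{Step 1: few patterns locate the split site.}
Fix a line $P$, and extend its background by independent uniform states on the sites of $P$. A pattern that is consistent with the background accepts the result with probability at least $3^{-k}$. By~\ref{D1} and Lemma~\ref{lem:background}(ii), the total weight of such patterns is at most $3^k\ell$.

Let $\eta_P(a,b)$ be the weight of the patterns that accept $\sigma_P(a,b)$ and fix a variable in $\{e_a\}\cup B(e_a,Q_a)$. By~(a) and~\ref{D2}, each pattern is counted for at most $k2^k$ pairs $(a,b)$. Therefore
\[
\sum_{a\le b}\eta_P(a,b)\le k6^k\ell=\ell^2/16.
\]
Call $e_a$ \emph{heavy for $P$} if $\eta_P(a,b)\ge1/2$ for all $b\ge a$. If $h$ sites are heavy for $P$, the sum above is at least $h(h+1)/4$. Hence $h<\ell/2$.

It follows that fewer than half of all sites are heavy for their row, and fewer than half are heavy for their column. Choose a site $e=PQ$ that is heavy for neither. There are then configurations $\sigma=\sigma_P(a,b)$ and $\sigma'=\sigma_Q(a',b')$, both split at $e$, with $\eta_P(a,b)<1/2$ and $\eta_Q(a',b')<1/2$.

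Let $\mathcal C$ consist of the patterns that accept $\sigma$ and fix no variable in $\{e\}\cup B(e,Q)$. Let $\mathcal C'$ consist of those that accept $\sigma'$ and fix no variable in $\{e\}\cup B(e,P)$. By~\eqref{eq:one}, each of these families has weight greater than $1/2$.

\underline{Step 2: gluing.}
By Lemma~\ref{lem:background}(i), both $\sigma$ and $\sigma'$ agree with the default outside $B(e,P)\cup\{e\}\cup B(e,Q)$. Hence there is a configuration $\sigma^*$ that agrees with $\sigma$ outside $B(e,Q)$ and with $\sigma'$ outside $B(e,P)$. Its only split site is $e$.

By~(b), every line has the same mode and site states in $\sigma^*$ as in one of $\sigma$ and $\sigma'$. In each of these two configurations, $P$ and $Q$ cost $1$ and all other lines cost $0$. Thus $L(\sigma^*)=1+1-1=1$.

All patterns in $\mathcal C\cup\mathcal C'$ accept $\sigma^*$. The two families are disjoint, because a common member would accept the default configuration, whose value is $0$. So~\ref{D1} gives $L(\sigma^*)>1$, a contradiction.
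\end{proof}

\section{A Lower Bound for Mixed-Binary Difference Sets}\label{sec:lift}

We now introduce a large integer $N$ and build a set~\eqref{eq:X} with $O(N^{11})$ variables. Any formulation of its convex hull with fewer than $N^{k-1}$ inequalities will yield a local decomposition. Asymptotic notation refers to $N\to\infty$, and implied constants may depend on $k$.

\subsection{Keys}

A \emph{key} is a vector in $[N]^\ell$. We say that a key $p$ \emph{masks} position $b$ of a key $q$ if $\{j:p_j\ne q_j\}$ is an interval containing $b$, and $p_j>q_j$ at the largest element $j$ of this interval. For $0\le a\le\ell+1$, define
\[
h_a(p,q)=2\sum_{j\in[\ell],\,j\ge a}(2N)^j(p_j-q_j)-(2N)^a\,\one[p_a\ne q_a],
\]
where the indicator is taken to be $0$ for $a\in\{0,\ell+1\}$. Note that $h_a(q,q)=0$.

\begin{lemma}\label{lem:profile}
If $p$ masks position $b$ of $q$, then $h_0\ge h_1\ge\cdots\ge h_{\ell+1}=0$ and $h_b-h_{b+1}\ge1$.
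\end{lemma}

\begin{proof}
Let $J$ be the interval on which $p$ and $q$ differ. If $a\notin J$, then $h_a-h_{a+1}=(2N)^{a+1}\one[a+1\in J]\ge0$. If $a\in J$, then
\[
(2N)^{-a}(h_a-h_{a+1})=2(p_a-q_a)-1+2N\,\one[a+1\in J].
\]
For $a=\max J$ this is at least $1$ because $p_a>q_a$. For every other $a\in J$ it is at least $2(1-N)-1+2N=1$.
\end{proof}

The next lemma shows that a large set of keys cannot avoid masking. The halving step in its proof is familiar from conflict-free colorings of intervals \citep{Even03}.

\begin{lemma}\label{lem:keys}
Let $K\subseteq[N]^\ell$. For $q\in K$, let $\Lambda(q)$ be the set of positions of $q$ that are masked by no $p\in K$. Then at most $2^\ell(\ell/N)^kN^\ell$ elements $q\in K$ have $|\Lambda(q)|\ge2^k$.
\end{lemma}

\begin{proof}
We first prove the following claim by induction on $j$. Let $J\subseteq[\ell]$ be an interval, and let $S\subseteq J$ have at least $2^j-1$ elements. Suppose that no two elements of $K'\subseteq[N]^J$ differ exactly on an interval that meets $S$. Then $K'$ has density at most $(\ell/N)^j$ in $[N]^J$.

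The case $j=0$ is trivial. Let $j\ge1$ and fix $q^0\in K'$. Since $J$ meets $S$, every element of $K'$ agrees with $q^0$ in some coordinate $i\in J$. For each $i$, one of the two parts of $J\setminus\{i\}$ contains at least $2^{j-1}-1$ elements of $S$. Fix the coordinates outside that part and apply the induction hypothesis. This shows that the elements agreeing with $q^0$ at $i$ have density at most $N^{-1}(\ell/N)^{j-1}$. Summing over $i$ proves the claim.

Now fix $S\subseteq[\ell]$ with $|S|\ge2^k$, and let $K'=\{q\in K:\Lambda(q)=S\}$. If two keys differ exactly on an interval, one of them masks every position of that interval in the other. So the claim applies to $K'$ with $j=k$. There are at most $2^\ell$ choices of $S$.
\end{proof}

\subsection{The Matrix}

For each line $P$, give every node $v$ an \emph{index}
\[
n_P(v)=\begin{cases}
a&\text{if $v$ belongs to the $a$th site of $P$,}\\
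0&\text{if $v$ belongs to a site of $\Up(P)$ that is not on $P$,}\\
\ell+1&\text{otherwise.}
\end{cases}
\]
These indices are nondecreasing along every link. Indeed, no link enters $\Up(P)$ from outside. Also, a link that leaves a site of $P$ along another line cannot end in $\Up(P)$, because it leads to an end node or to a line on the same side as $P$ and of larger class.

We subdivide the links so that the indices change one unit at a time. The $a$th link of $P$ begins with a step that raises $n_P$ from $a$ to $a+1$. Its remaining steps raise the other indices by one unit each, completing the index of one line before starting the next. Call an index \emph{active} if it lies in $[\ell]$. At most four indices are active at any node: those of the at most three lines through the two ends of its link, and the one currently being raised.

For a configuration $\sigma$, let $\sigma(v)$ be the height it assigns to node $v$. An inserted node receives the height of the last node of its link. Thus $\sigma(\cdot)$ changes only on the first step of a link.

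A \emph{table} $\alpha$ stores a possible value of the variable $\xi$ in each \emph{cell} $(\xi,i)\in\mathcal V\times[N]$. An \emph{address} $\beta\in[N]^{\mathcal V}$ selects one cell for each variable, and hence a configuration $\alpha[\beta]$. Let $p=(p^P)$ and $q=(q^P)$ consist of one key for each line. With $\sigma=\alpha[\beta]$, let $z$ be the modes of $\sigma$, and set
\begin{equation}\label{eq:psi}
\psi(v)=\sigma(v)+\sum_{P}\varepsilon_P\,h_{n_P(v)}(p^P,q^P),
\end{equation}
where $\varepsilon_P=1$ for rows and $\varepsilon_P=-1$ for columns. The sum vanishes at end nodes and takes the same value at the two nodes of a site. So $\psi$ is a height function. Define the nonnegative matrix
\[
M_N\big((\alpha,p),(\beta,q)\big)=L(\psi,z).
\]

\begin{lemma}\label{lem:entries}
The entries of $M_N$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $p=q$, the entry equals $L(\alpha[\beta])$.
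\item If $\alpha[\beta]=\sigma_P(a,b)$, the key $p^P$ masks position $b$ of $q^P$, and $p^Q=q^Q$ for all $Q\ne P$, then the entry is $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $h_a(q,q)=0$.

For part (ii), first let $P$ be a row. By Lemma~\ref{lem:profile}, the term added to $\sigma(v)$ in~\eqref{eq:psi} is nonincreasing along links, and it is constant within sites. Hence it creates no cost on a line of mode $1$. The lines of mode $0$ are the rows that avoid $\Up(P)$, and on them the added term is zero. On the first step of the $b$th link of $P$, the height $\sigma(\cdot)$ rises by $1$ while the added term falls by at least $1$. So $P$ now costs $0$. By Lemma~\ref{lem:background}(ii), the only remaining cost is that of the column at the split site, and it is canceled in~\eqref{eq:L}.

If $P$ is a column, the added term is nondecreasing along links. The same argument applies with the two modes exchanged.
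\end{proof}

\begin{proposition}\label{prop:realize}
$M_N$ is a slack matrix of a set~\eqref{eq:X} with $N\le F=O(N^{11})$ and with data of $O(\log N)$ bits each.
\end{proposition}

\begin{proof}
Define the offsets
\[
\theta(v)=2\sum_P\varepsilon_P\sum_{j\in[\ell],\,j\ge n_P(v)}(2N)^jq^P_j.
\]
For each $(\beta,q)$, consider the following integer-valued functions of $(\alpha,p)$:
\begin{align*}
f_v&=\psi(v)+\theta(v) &&\text{for each node $v$,}\\
g_{uv}&=\max\{f_u,\ f_v-\theta(v)+\theta(u)\} &&\text{for each step $(u,v)$ of a line,}\\
\zeta_P&=(2z_P-1)H,\qquad m_P=\min\{f_{s_P},\zeta_P\} &&\text{for each line $P$.}
\end{align*}
The steps include those through sites, and $s_P$ is the first node of $P$. The integer $H=O(N^{\ell+1})$ is a common strict upper bound on all $|f_v|$ and $|g_{uv}|$.

Let $\Phi$ be the set of all functions that arise as $(\beta,q)$ varies. Adding $\theta(v)$ removes the terms of~\eqref{eq:psi} that are linear in $q$. Hence $f_v$ depends on $(\beta,q)$ only through at most one coordinate of $\beta$ and one key digit for each active index. This gives $O(N^5)$ functions $f_v$. Along a step, $\theta(v)-\theta(u)$ depends on at most one digit, so there are $O(N^{11})$ functions $g_{uv}$. There are $\Theta(N)$ functions $\zeta_P$, at least $N$ of them, and $O(N^6)$ functions $m_P$. Thus $N\le|\Phi|=O(N^{11})$.

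Introduce a variable $y_f$ for each $f\in\Phi$, and impose
\[
\min f\le y_f\le\max f,\qquad y_f-y_{f'}\le\max(f-f'),\qquad y_{\zeta_P}\in\{-H,H\},
\]
for all $f,f'\in\Phi$ and all functions $\zeta_P$. The extrema are taken over $(\alpha,p)$. The substitution $y\mapsto(y+H)/(2H)$ brings this system to the form~\eqref{eq:X}. Each $(\alpha,p)$ gives the feasible point $y_f=f(\alpha,p)$.

Now fix $(\beta,q)$. For any feasible $y$, put
\[
\tilde\psi(v)=y_{f_v}-\theta(v),\qquad \tilde z_P=(y_{\zeta_P}+H)/(2H)\in\{0,1\}.
\]
Then $\tilde\psi$ is a height function, because $f_v$ is constant at end nodes and $f_{e^-}\le f_{e^+}$. If $\tau_P\in\{0,1\}$ is the end height of $P$, the cost of $P$ under $(\tilde\psi,\tilde z)$ equals
\[
\sum_{(u,v)\text{ step of }P}\Big(\max\{\tilde\psi(u),\tilde\psi(v)\}-\tilde\psi(v)\Big)
-\tilde z_P\,y_{f_{s_P}}+\tilde z_P\big(\theta(s_P)+\tau_P\big).
\]
The difference constraints give
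\begin{equation}\label{eq:lin}
\max\{\tilde\psi(u),\tilde\psi(v)\}\le y_{g_{uv}}-\theta(u),
\qquad
-\tilde z_P\,y_{f_{s_P}}\le-y_{m_P}-H(1-\tilde z_P).
\end{equation}
Replace the two kinds of nonlinear terms in $L(\tilde\psi,\tilde z)$ by these upper bounds. The result is an affine function of $y$, and it is nonnegative on the feasible set by Lemma~\ref{lem:valid}. At the point given by $(\alpha,p)$, both inequalities in~\eqref{eq:lin} are equalities. The value there is therefore $M_N((\alpha,p),(\beta,q))$.
\end{proof}

\subsection{Bounding the Nonnegative Rank}

The second step of the next proof follows \citet{CLRS16}.

\begin{proposition}\label{prop:rank}
$\rk_+(M_N)>N^{k-1}$ for all sufficiently large $N$.
\end{proposition}

\begin{proof}
Suppose that for infinitely many $N$ we have
\[
M_N=\sum_{i=1}^rA_i(\alpha,p)B_i(\beta,q),\qquad A_i,B_i\ge0,\qquad r\le N^{k-1}.
\]
We construct a local decomposition. Unless stated otherwise, tables, addresses and keys are drawn uniformly and independently.

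\underline{Step 1: fixing the keys.}
Suppose that $A_i(\alpha,q)>0$, and let $P$ be a line. Let $K$ be the set of keys that can replace $q^P$ while keeping $A_i$ positive. The \emph{list} of $(i,\alpha,q)$ at $P$ is the set of positions of $q^P$ that are masked by no key in $K$. Call $(\alpha,q)$ \emph{exceptional} if one of its lists, for some $i$ and $P$, has at least $2^k$ elements. By Lemma~\ref{lem:keys}, this happens with probability at most $r|\mathcal V|2^\ell(\ell/N)^k=o(1)$.

Fix a $q$ for which an $o(1)$ fraction of the tables is exceptional, and restrict the factorization to $p=q$. Set each $A_i$ to zero on exceptional tables. Then split it into $O(1)$ summands according to the tuple of its lists at all lines. After renumbering, we have $O(N^{k-1})$ terms $A_i(\alpha)B_i(\beta)$, each with fixed lists $\Lambda_i(P)$ of size less than $2^k$. For an address $\beta$, to be chosen later, let
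\[
G_i(\sigma)=B_i(\beta)\ \mathbb E\big[A_i(\alpha)\ \big|\ \alpha[\beta]=\sigma\big].
\]
The conditioning event has a positive probability that does not depend on $N$. By Lemma~\ref{lem:entries}(i), uniformly in $\beta$,
\begin{equation}\label{eq:sum}
\sum_iG_i(\sigma)=L(\sigma)-o(1).
\end{equation}
We also have
\begin{equation}\label{eq:zero}
G_i(\sigma_P(a,b))=0\qquad\text{whenever }b\notin\Lambda_i(P).
\end{equation}
Otherwise, the $i$th term would be positive at a table with $\alpha[\beta]=\sigma_P(a,b)$. Since $b$ is not in the list, we could replace $p^P=q^P$ by a key that masks position $b$, while keeping the original term of the factorization positive. This contradicts Lemma~\ref{lem:entries}(ii).

\underline{Step 2: fixing the address.}
Discard zero terms and scale so that $\max A_i=1$. Then $B_i\le\max_\sigma L(\sigma)=O(1)$. The terms with $\mathbb EA_i<N^{-k}$ contribute $o(1)$ to~\eqref{eq:sum}, so we discard them too.

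For each remaining term, let $\mu_i$ be the distribution on tables that is proportional to $A_i$. For a set $J$ of cells, let $\KL_i(J)$ be the relative entropy of the marginal of $\mu_i$ on $J$ with respect to the uniform distribution. The density of $\mu_i$ is at most $N^k$, so $0\le\KL_i(J)\le k\log N$.

Start with $J_i=\emptyset$. As long as adding some set of at most $|\mathcal V|$ cells raises $\KL_i(J_i)$ by more than $1/\log N$, add that set. The process stops with $|J_i|=O(\log^2N)$. Now let $S$ be any set of $|\mathcal V|$ cells. By the chain rule and Pinsker's inequality, the marginal of $\mu_i$ on $S$ is within total variation distance $O(1/\sqrt{\log N})$ of the product of its marginal on $S\cap J_i$ and the uniform distribution on $S\setminus J_i$.

A random address selects at least $k$ cells of $J_i$ with probability at most $(|J_i|/N)^k$. Summed over the $O(N^{k-1})$ terms, this is $o(1)$. Fix an address $\beta$ that selects fewer than $k$ cells of every $J_i$.

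Let $\bar G_i$ be the average of $G_i$ over all configurations. Then $G_i$ is $\bar G_i$ times the density of the marginal of $\mu_i$ on the selected cells. Hence $G_i$ is within $o(1)\bar G_i$, uniformly, of a nonnegative function that depends only on a set $V_i\subseteq\mathcal V$ with $|V_i|<k$. By~\eqref{eq:sum} we have $\sum_i\bar G_i=O(1)$, so these errors add up to $o(1)$.

\underline{Step 3: passing to the limit.}
Group the functions $G_i$ by $V_i$ and by the tuple of lists $\Lambda_i$, and sum each group. The number of groups and the number of configurations do not depend on $N$, and the sums are bounded. Along a subsequence, they all converge. Each limit is a nonnegative function of fewer than $k$ variables that satisfies~\eqref{eq:zero} for its lists. By~\eqref{eq:sum}, the limits sum to $L$.

Write each limit as a weighted sum of patterns on its variables, omitting those of weight zero. The resulting family satisfies~\ref{D1} and~\ref{D2}, which contradicts Proposition~\ref{prop:nolocal}.
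\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Take $k=11c+2$, and let $X$ be the set of Proposition~\ref{prop:realize}. By Proposition~\ref{prop:rank} and Lemma~\ref{lem:yann}, $\xc(\conv X)\ge N^{11c+1}\ge F^c$ for all large $N$.
\end{proof}

\section{A Lower Bound for the Robust Planning Problem}\label{sec:planning}

It remains to represent a mixed-binary difference set inside a spatially bound set. We use overdosed and underdosed voxels to hold copies of a variable together. The kink of the absolute value enforces integrality.

\begin{proposition}\label{prop:embed}
For every nonempty set $X$ of the form~\eqref{eq:X}, there is an instance satisfying Assumption~\ref{ass:gamma}, on a cube $T$ of $O(F^6)$ voxels, such that every slack matrix of $X$ is a positive multiple of a slack matrix of $\mathcal E$. If the data of $X$ have $O(\log F)$ bits each, then so do those of the instance.
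\end{proposition}

\begin{proof}
\underline{The uncertainty set.}
Let $\eta=1/(200F^2)$. For $i,j\in[F]$, put $l_{F+i}=l_i$ and $c_{F+i,j}=c_{ij}$. Place an \emph{upper} voxel at $(-i,0,0)$ for each $i\in[2F]$, and a \emph{lower} voxel at $(2Fj,0,0)$ for each $j\in[F]$. Let $T$ be a smallest cube that contains them. The distances $r_{ij}=i+2Fj$ between upper and lower voxels are distinct integers. Set
\[
\Gamma(r_{ij})=\tfrac38+\eta(3r_{ij}+c_{ij}).
\]
Since $|c_{ij}|\le1$, these values increase with $r_{ij}$, and they lie in $[3/8,1/2]$. Extend $\Gamma$ to a nondecreasing step function on $(0,\infty)$ with the same set of values, and let $\Gamma(0)=0$. Its largest value is less than twice its smallest positive value, so it is subadditive.

Write the radiosensitivities of upper voxel $i$ and lower voxel $j$ as
\[
\tfrac58+\eta(3i+y_i^+)\qquad\text{and}\qquad\tfrac14+\eta(y_j^--6Fj).
\]
Take $\delta=\eta/2$, and choose $\widehat\phi$ so that the box constraints read $y_i^+\in[l_i,l_i+1]$ and $y_j^-\in[u_j-1,u_j]$. All other voxels have $\widehat\phi_v=1/2$. Upper radiosensitivities then lie in $[5/8,2/3]$, and lower ones in $[1/5,1/4]$. So the only spatial constraints not implied by the box are
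\[
y_i^+-y_j^-\le c_{ij},\qquad i\in[2F],\ j\in[F].
\]

\underline{The doses.}
Let $\lambda(y)=a^\top y+a_0$ be nonnegative on $X$, and let $\epsilon>0$ be small. For $j\in I$, let $\omega_j\le8/5$ be the reciprocal of the radiosensitivity of upper voxel $F+j$ at $y^+_{F+j}=1/4$. For $j\notin I$, let $\omega_j=0$.

Define a dose vector $d^\lambda$ as follows. For each $j\in[F]$, upper voxel $j$ receives $3$, upper voxel $F+j$ receives $\omega_j$, and lower voxel $j$ receives $3+\omega_j/2+\epsilon a_j\in(0,4)$. All other voxels receive $0$. The first $F$ upper voxels are always overdosed, and the lower voxels are always underdosed. Hence, for a constant $t^\lambda$,
\begin{equation}\label{eq:dev}
\sum_{v\in T}|\phi_vd^\lambda_v-1|=t^\lambda-\eta\big(R(\phi)+\epsilon\lambda(y^-)\big),
\end{equation}
where
\[
R(\phi)=3\sum_{j\in[F]}(y_j^--y_j^+)+\sum_{j\in I}\omega_j\Big(\tfrac14+\tfrac12y_j^--\big|y^+_{F+j}-\tfrac14\big|\Big).
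\]
The function $R$ is concave. Since $c_{jj}=0$, both $y_j^+$ and $y_{F+j}^+$ are at most $y_j^-$. Also, $|s-1/4|\le1/4+s/2$ on $[0,1]$, with equality only at $s=0$ and $s=1$. Therefore $R\ge0$ on $\USB$. If $R(\phi)=0$, then $y_j^+=y_j^-$ for all $j\in[F]$ and $y_j^-\in\{0,1\}$ for all $j\in I$, so $y^-\in X$.

It follows that, for small enough $\epsilon$, the concave function $R(\phi)+\epsilon\lambda(y^-)$ is nonnegative at every vertex of $\USB$. It is then nonnegative on all of $\USB$. By~\eqref{eq:dev}, $(d^\lambda,t^\lambda)\in\mathcal E$. A single $\epsilon$ works for any finite collection of functions $\lambda$.

\underline{The slacks.}
Given $y\in X$, let $\phi^y\in\USB$ be the scenario with $y^+_j=y^+_{F+j}=y^-_j=y_j$ and with value $1/2$ at all other voxels. Then $R(\phi^y)=0$. The sign $s_v^y$ of $\phi^y_vd^\lambda_v-1$ does not depend on $\lambda$. The affine function
\[
(d,t)\mapsto t-\sum_{v\in T}s^y_v(\phi^y_vd_v-1)
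\]
is nonnegative on $\mathcal E$, and by~\eqref{eq:dev} its value at $(d^\lambda,t^\lambda)$ is $\eta\epsilon\lambda(y)$. This gives the required slack matrix, with the roles of points and inequalities exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=66c+2$, and apply Proposition~\ref{prop:embed} to the set of Proposition~\ref{prop:realize}. Then $N\le|T|=O(N^{66})$. By Proposition~\ref{prop:rank} and Lemma~\ref{lem:yann}, $\xc(\mathcal E)\ge N^{66c+1}\ge|T|^c$ for all large $N$.
\end{proof}

\section{Conclusions and Future Work}

The compact reformulation of \citet{GLS24} cannot be extended to sums of piecewise linear voxel penalties. The obstruction appears already for the absolute deviation from a uniform prescription. Exact linear formulations of this criterion must be superpolynomially large in the worst case. Constraint generation and discretization both avoid the obstruction, by Proposition~\ref{prop:easy}. Likewise, the pseudopolynomial formulations of \citet{CDEW09} cannot in general be replaced by polynomial ones.

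Our instances use a finely tuned function $\Gamma$, and we make no claim about those fitted to clinical data. For example, if $\widehat\phi$, $\delta$ and $\gamma$ are integer multiples of $1/m$, then so are the vertices of $\USB$, and the formulation in Proposition~\ref{prop:easy}(ii) is exact. The proof rules out every polynomial bound but does not determine the true growth rate. It remains open whether quasi-polynomial linear formulations or polynomial semidefinite formulations exist.

\appendix
\section{Proof of Proposition~\ref{prop:easy}}\label{appx}

The set $\USB$ is closed under coordinatewise maximum $\vee$ and minimum $\wedge$. In particular, it has a least element $\underline\phi$ and a greatest element $\overline\phi$.

\underline{Part (i):}
For $d\ge0$ and $S\subseteq T$, let
\[
g(S)=\max_{\phi\in\USB}\Big\{\sum_{v\in S}(\phi_vd_v-1)-\sum_{v\notin S}(\phi_vd_v-1)\Big\}.
\]
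Each value of $g$ is computed by a linear program, and $W(d)=\max_Sg(S)$.

Let $\phi$ and $\phi'$ attain $g(S)$ and $g(S')$. Use $\phi\vee\phi'$ for $S\cup S'$ and $\phi\wedge\phi'$ for $S\cap S'$. A voxel in both sets or in neither makes the same total contribution as before. For any other voxel, the contribution changes from $\pm d_v(\phi_v-\phi'_v)$ to $d_v|\phi_v-\phi'_v|$. Hence $g$ is supermodular, and it can be maximized in polynomial time \citep{GLS88}.

If $W(d)>t$, a maximizing set and an optimal vertex $\phi$ give a violated inequality for $\mathcal E$ of polynomial encoding length. The equivalence of separation and optimization \citep{GLS88} completes the proof.

\underline{Part (ii):}
Let $K_m$ be the set of $\kappa\in\Z^T$ with
\[
\lfloor m\underline\phi_v\rfloor\le\kappa_v\le m\overline\phi_v,\qquad\kappa_u-\kappa_v\le\lceil m\gamma_{uv}\rceil,\qquad\forall u,v\in T.
\]
Define $W_m(d)=\max_{\kappa\in K_m}\sum_v|\kappa_vd_v/m-1|$.

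If $\phi\in\USB$, then $\lfloor m\phi\rfloor\in K_m$. Conversely, given $\kappa\in K_m$, put $\phi_v=\max\{\underline\phi_v,\min_u(\kappa_u/m+\gamma_{uv})\}$. Because $\gamma$ is a metric, $\phi\in\USB$ and $|\phi_v-\kappa_v/m|\le1/m$. This proves the error bound.

Encode $\kappa$ by $x_{vj}=\one[\kappa_v\ge j]$, with the conventions $x_{vj}=1$ for $j\le0$ and $x_{vj}=0$ for $j>m$. The bounds fix some of these variables. The remaining conditions are
\[
x_{v,j+1}\le x_{vj}\qquad\text{and}\qquad x_{u,\,j+\lceil m\gamma_{uv}\rceil}\le x_{vj}.
\]
This system has $O(m|T|^2)$ inequalities and is totally unimodular. Thus, for any numbers $w_{vj}$, the quantity $\max_{\kappa\in K_m}\sum_vw_{v\kappa_v}$ is the value of a linear program with objective $\sum_{v,j}w_{vj}(x_{vj}-x_{v,j+1})$. Dualize this program, bound the dual objective by $t$, and impose $w_{vj}\ge\pm(jd_v/m-1)$ for $0\le j\le m$. The resulting system describes the epigraph of $W_m$ and has $O(m|T|^2)$ inequalities. \qed

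\end{document}
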